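# RELATIVE-ERROR TRANSPORT CERTIFICATES FOR MIXTURES OF PRODUCTS

Claude

*Autonomous unpublished manuscript*

## Dimension-Free Guarantees via Category Removal and Cluster Merging

## ABSTRACT

The Hamming Wasserstein distance between two product distributions has a closed form. For mixtures of products, cancellation can make the distance arbitrarily smaller than the cost of transporting components to components. We ask whether it can still be evaluated up to a factor independent of the dimension. For two mixtures with $k$ components in total, we give a deterministic algorithm whose approximation factor depends only on $k$ and whose running time is polynomial for fixed $k$. There are no assumptions on the number of blocks, the category counts, the weights, or the separation of the components. The best earlier factor known to us is linear in the dimension. The same guarantee follows for the distance from a mixture to the entire product family, so structural replacement can be certified under arbitrarily weak dependence. We also show that prefix couplings, partial state lifting, and stopping trees admit no such guarantee, and that exact evaluation is #P-hard with four components. Our factor grows rapidly with $k$, and we do not obtain a $(1+\varepsilon)$-approximation.

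**Keywords:** mixtures of products; Hamming Wasserstein distance; relative error; multilinear moments; structural replacement

## 1 INTRODUCTION

Discrete world models such as DreamerV2 use priors that factorize over $G$ categorical blocks (Hafner et al., 2021). Anonymous (2027) studies when a mixture of products is provably closer to a reference than every factorized prior, in normalized Hamming Wasserstein distance $W$. That work bounds the candidate's error above by feasible couplings and the product family's error below by local codebooks.

Its approximation guarantees are additive. Level $s$ of its coupling hierarchy is within $(G-s)/G$ of the distance, and its codebook bound subtracts a remainder of order $b^{-1/2}$ for groups of width $b$. When dependence is weak or components nearly cancel, the distance can be far below both terms. We therefore ask for upper and lower bounds whose *ratio* is bounded in every dimension. We obtain three results.

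**Dimension-free evaluation.** For mixtures $F,P$ with $k$ components in total, $W(F,P)$ can be approximated within a factor $C_k$ in deterministic polynomial time for fixed $k$ (Theorem 2). The same holds for the distance to the product family (Corollary 1).

**An ordering formula.** When the components are at bounded Hellinger distance, transport is equivalent to a scheduling problem. Categories are removed one at a time, and each pays a price given by moments of degree below $k$ (Theorem 1).

**Limits of earlier couplings.** Every level of the hierarchy below the full one has unbounded relative error, with any stopping tree. For a product target, prefix coupling can lose a factor of order $G^{1/4}$ in every block order (Proposition 1).

Complete proofs appear in the appendices.

## 2 Related Work

### 2.1 Distances Between Succinct Distributions

Exact total variation (TV) between two products is #P-hard (Bhattacharyya et al., 2023). For mixtures with fixed $k$, Feng et al. (2026) give a randomized $(1+\varepsilon)$-approximation of TV, and Fu (2026) gives a deterministic one. Bhattacharyya et al. (2026) obtain running time polynomial in $k$ as well. Since $\mathrm{TV}/G\le W\le\mathrm{TV}$, with both ends attainable, these algorithms determine $W$ up to a factor of about $G$. We know of no better earlier relative guarantee. For fixed $k$, we replace this factor by a constant.

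### 2.2 Feasible Couplings

Sequential maximal coupling goes back to Marton (1986). Beigi et al. (2025, Theorem 10) prove that it is optimal among online transports from a product. Anonymous (2027) combines it with state lifting and stopping trees. We work instead with signed measures that change in one block at a time, a view of Hamming transport used by De Palma et al. (2021). Our order is on individual categories, so different blocks are interleaved.

### 2.3 Moment, Testing, and Scheduling Tools

Low-degree moments are known to determine mixtures of few products (Chen and Moitra, 2019; Kwon et al., 2023). Doss et al. (2023) prove dimension-free moment comparisons for Gaussian mixtures. Our degree reduction belongs to this line of work.

We also use decoupling (de la Peña and Giné, 1999) and barycentric spanners (Awerbuch and Kleinberg, 2008). Our separation statistic is a variant of the clipped likelihood ratio of Huber (1965) and Canonne et al. (2019). The removal rule adapts the primal–dual scheduling method of Mastrolilli et al. (2010). The new steps are the matching transport bounds for this rule and the reduction of arbitrary mixtures to clusters.

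## 3 Problem Definition and Approximation Objective

### 3.1 Signed Mixtures and Truncated Transport

Let $\mathcal S=\prod_{g=1}^G[K_g]$, and let $d$ be the unnormalized Hamming distance. Lipschitz constants refer to $d$, and $W$ is the first-order Wasserstein distance for $d/G$. The input is

$$\sigma=\sum_{i=1}^k c_iQ_i,\qquad Q_i=\bigotimes_g q_{ig},$$

with $k\ge2$, rational coefficients of either sign, and rational probability vectors $q_{ig}$. Write $\sigma(f)=\sum_x\sigma(x)f(x)$. For $t\ge1$, define

$$\|\sigma\|_{(t)}=\max\{|\sigma(f)|:\ f\text{ is real and 1-Lipschitz},\ |f|\le t\}. \tag{1}$$

By Kantorovich–Rubinstein duality, $\|F-P\|_{(t)}$ is the optimal transport cost between distributions $F,P$ for the metric $\min\{d,2t\}$. In particular, $\|F-P\|_{(G)}=G\,W(F,P)$. Rescaling $f$ gives

$$\|\sigma\|_{(t)}\le\|\sigma\|_{(t')}\le (t'/t)\|\sigma\|_{(t)}\qquad(t\le t'). \tag{2}$$

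A *blockwise kernel* is a product $\mathsf K=\bigotimes_g\mathsf K_g$ of Markov kernels. It preserves the class of functions in (1), so $\|\sigma\mathsf K\|_{(t)}\le\|\sigma\|_{(t)}$.

### 3.2 Conventions and Route

We write $X\lesssim Y$ when $X\le2^{k^{O(1)}}Y$, with absolute constants in the exponent, and $X\asymp Y$ when both directions hold. Products of vectors in $\mathbb R^k$ are entrywise. Throughout,

$$\Lambda=18k^3,\qquad \rho=4\Lambda k^2 .$$

Section 4 evaluates (1) for a cluster of nearby components. Section 5 shows that clusters can be either evaluated separately or moved together cheaply. Section 6 combines the two.

## 4 Multilinear Moments and Transport Within a Cluster

### 4.1 Moments That Retain Individual Categories

A *cell* is a pair $a=(g,x)$ with $x\in[K_g]$, and $\mathcal A$ is the set of all cells. Fix a base product distribution $V=\bigotimes_gv_g$, and put

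$$v_a=v_g(x),\qquad \theta_a=\big(q_{ig}(x)-v_g(x)\big)_{i\le k}\in\mathbb R^k,$$

$$\mathcal D=\Big\{\beta\in[-1,1]^{\mathcal A}:\sum_av_a\beta_a^2\le1\Big\},\qquad y(\beta)=\sum_a\beta_a\theta_a .$$

The components form a *cluster around $V$* if $\|y(\beta)\|_\infty\le\rho$ for all $\beta\in\mathcal D$. We assume this throughout Section 4. A cluster with fewer than $k$ members is padded with copies of $V$ having coefficient zero.

For $A\subseteq\mathcal A$, a tuple $\beta^1,\dots,\beta^r\in\mathcal D$ is *admissible for $A$* if each member is supported in $A$ and no block meets two supports. Its *value* is $|\langle c,y(\beta^1)\cdots y(\beta^r)\rangle|$. Let $M_r(A,c)$ be the largest value of an admissible $r$-tuple, with $M_0=|\sum_ic_i|$, and set

$$M(A,c)=\max_{0\le r<k}M_r(A,c).$$

This is a seminorm in $c$ and is nondecreasing in $A$.

**Lemma 1 (Degree reduction).** For all $A$ and $c$, $\ \sum_{r\ge0}(25k)^rM_r(A,c)\lesssim M(A,c)$.

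The proof is given in Appendix B.1.

### 4.2 Removing Cells

Let $\mathbf e_x$ be the point mass at $x$. Retaining only the perturbations in $A$ gives the signed measures

$$q_{ig}^A=v_g+\sum_{x:(g,x)\in A}\theta_{(g,x)}(i)\,(\mathbf e_x-v_g),\qquad \sigma_c^A=\sum_ic_i\bigotimes_gq^A_{ig}. \tag{3}$$

Since $\sum_x\theta_{(g,x)}=0$, we have $\sigma_c^{\mathcal A}=\sigma$.

An *envelope* is a function $\omega(x)=\prod_g(1+\eta_g(x_g))$ with $0\le\eta_g\le1$ and $\sum_gv_g(\eta_g)\le1$. The constant function 1 is an envelope.

**Lemma 2 (Moments control mass).** For all $A$, $c$, and envelopes $\omega$,

$$\sum_x\omega(x)|\sigma_c^A(x)|\lesssim M(A,c).$$

Let $A^{-g}$ be $A$ without the cells of block $g$. The *price* of a cell $a=(g,x)\in A$ is

$$b_a(A)=M(A^{-g},c\theta_a).$$

**Lemma 3 (Aggregate price).** For every nonnegative $w\in\mathcal D$,

$$\sum_{a\in A}w_ab_a(A)\lesssim M(A,c).$$

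Call an admissible tuple *good* if its length is below $k$ and its value is at least $(2k3^k)^{-k}M(A,c)$. Its *load* is $w=k^{-1}\sum_j|\beta^j|$, which belongs to $\mathcal D$ and is supported in $A$.

**Lemma 4 (Smooth witness).** If $w$ is the load of a good tuple for $A$, there is $f:\mathcal S\to[-1,1]$ with $\sigma(f)\gtrsim M(A,c)$ such that

$$|f(x)-f(x')|\le w_{(g,x_g)}+w_{(g,x'_g)}$$

whenever $x,x'$ differ only in block $g$.

The proofs are given in Appendices B.2–B.4. Good tuples are computed in Appendix D.

### 4.3 The Ordering Formula

Fix $t\ge1$ and start from $A_1=\mathcal A$. At step $p$, find a good tuple for $A_p$, with value $m_p$ and load $w^p$. Choose the largest $\lambda_p\ge0$ satisfying

$$\sum_{l\le p}\lambda_l\le t,\qquad \sum_{l\le p}\lambda_lw_a^l\le1\quad(a\in\mathcal A). \tag{4}$$

If the first constraint is tight, stop. Otherwise, some cell $a_p\in A_p$ with $w^p_{a_p}>0$ has a tight constraint; continue with $A_{p+1}=A_p\setminus\{a_p\}$. After at most $|\mathcal A|+1$ steps, output

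$$\Phi_t(\sigma)=\sum_p\lambda_pm_p .$$

**Theorem 1 (Transport within a cluster).** We have

$$\boxed{\ \|\sigma\|_{(t)}\asymp\Phi_t(\sigma)\asymp\min\Big\{\sum_{p<n}b_{a_p}(A_p)+t\,M(A_n,c)\Big\}.\ } \tag{5}$$

The minimum is over all sequences of distinct cells $a_1,\dots,a_{n-1}$, with $A_p=\mathcal A\setminus\{a_1,\dots,a_{p-1}\}$. Moreover, for every envelope $\omega$,

$$|\sigma(f)|\lesssim\Phi_t(\sigma)\quad\text{if $f$ is 1-Lipschitz and }|f|\le t\omega. \tag{6}$$

The proof is given in Appendix B.5.

## 5 Isolation and Merging Across Clusters

For products $Q,Q'$ with cell probabilities $q_a,q'_a$, define

$$z_a=\frac{q_a-q'_a}{q_a+q'_a},\qquad H_t(Q,Q')=\sum_a|q_a-q'_a|\min\{|z_a|,1/t\},$$

where $0/0=0$. For $I\subseteq[k]$, write $\sigma_I=\sum_{i\in I}c_iQ_i$.

### 5.1 Separated Components Cannot Cancel

**Lemma 5 (Isolation).** If $H_t(Q_i,Q_j)>\Lambda$ for all $i\in I$ and $j\notin I$, then $\|\sigma_I\|_{(t)}\lesssim\|\sigma\|_{(t)}$.

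There is no additive remainder, even though the components may overlap. The proof is given in Appendix C.1.

### 5.2 Unseparated Components Can Be Moved Together

Put $\mathsf h(Q,Q')=\big(\sum_a(\sqrt{q_a}-\sqrt{q'_a})^2\big)^{1/2}$. This is a metric on products. Blockwise kernels do not increase it, by Hellinger data processing in each block.

**Lemma 6 (Merging).** If $H_t(Q,Q')\le\Lambda$, there is an explicit blockwise kernel $\mathsf K$ with

$$\sum_{g,x}q_g(x)\big(1-\mathsf K_g(x,x)\big)\le\Lambda t,\qquad \mathsf h(Q\mathsf K,Q')\le2\sqrt\Lambda. \tag{7}$$

For $t=1$, this kernel is the identity.

The proof is given in Appendix C.2.

## 6 Relative-Error Evaluation and Structural Replacement

Fix an integer $\tau\in[G]$. Start with $Z=0$ and the partition of $[k]$ into singletons, and repeat the following steps.

1. Find the least $t\in[\tau]$ for which two different classes $I,J$ contain $i\in I$ and $j\in J$ with $H_t(Q_i,Q_j)\le\Lambda$.
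2. If there is none, add $\sum_I\Phi_\tau(\sigma_I)$ to $Z$, using any member of each class as its base, and stop.
3. Otherwise, if $t>1$, add $\Phi_{\Lambda t}(\sigma_I)$ to $Z$, using base $Q_i$.
4. Take the kernel of Lemma 6 for $(Q_i,Q_j)$. Replace $Q_l$ by $Q_l\mathsf K$ for every $l\in I$, and merge $I$ with $J$.

**Theorem 2 (Dimension-free evaluation).** There is an explicit constant $C_k\le2^{k^{O(1)}}$ such that, for every input,

$$\boxed{\ Z/C_k\le\|\sigma\|_{(\tau)}\le C_kZ.\ }$$

For fixed $k$, the algorithm runs in time polynomial in the bit length of the input. With $\sigma=F-P$ and $\tau=G$, the number $Z/G$ approximates $W(F,P)$ within a factor $C_k$.

The proof is given in Appendices C.3 and D.

Let $\Delta(R)$ be the distance in $W$ from $R$ to the family of all product distributions.

**Corollary 1 (Relative replacement certificate).** Let $R,P$ be given mixtures with $k$ components in total. For fixed $k$, one can compute in polynomial time numbers $L,U$ with

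$$\frac{\Delta(R)}{2C_k^2}\le L\le\Delta(R),\qquad W(R,P)\le U\le C_k^2W(R,P).$$

Thus $U<L$ proves that $P$ is closer to $R$ than every product. This certificate is obtained whenever $2C_k^4W(R,P)<\Delta(R)$, however small $\Delta(R)$ is.

The proof is given in Appendix C.4.

## 7 Analytical Comparisons

Let $\mathcal H_s^{\mathscr T}$ be the cost of level $s$ of the hierarchy with stopping tree $\mathscr T$ (Anonymous, 2027, Eq. (40)). The one property of it that we use is stated in Appendix E.1. For a product $V$, the prefix cost is

$$\mathsf{Pref}(F,V)=\frac1{2G}\sum_g\|F_{\le g}-F_{<g}\otimes v_g\|_1,$$

where $F_{\le g}$ and $F_{<g}$ are prefix marginals.

**Proposition 1 (Relative error of earlier couplings).** Fix $G\ge3$.

(a) For $0<\varepsilon<1/4$, let

$$F=\tfrac13\mathrm{Bern}(\tfrac12+2\varepsilon)^{\otimes G}+\tfrac23\mathrm{Bern}(\tfrac12-\varepsilon)^{\otimes G},$$

and obtain $P$ by replacing $\varepsilon$ with $-\varepsilon$. Then $W(F,P)=O_G(\varepsilon^3)$, whereas $\mathcal H_s^{\mathscr T}(F,P)\ge\varepsilon/(3G)$ for every $s<G$, tree, and block order. The same holds with $F,P$ exchanged.

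(b) With four categories per block, there are a two-component mixture $F$ and a product $V\ne F$ such that $\mathsf{Pref}(F,V)\ge G^{1/4}W(F,V)/11$ in every block order.

In (b), each block contains a common weak signal and a rare decisive signal. Any order on whole blocks exposes them together, which is why Section 4 orders cells.

**Proposition 2 (Exact evaluation).** Computing $W(F,P)$ exactly is #P-hard for two-component mixtures $F,P$.

Both proofs are given in Appendix E.

## 8 Discussion

The constant $C_k$ has not been optimized and is too large for numerical certification. The mixtures must be given explicitly with few components, so the result does not cover an empirical reference with many scoring rows. The algorithm bounds the transport cost through duality and does not produce a coupling sampler. We leave open whether a factor polynomial in $k$ is possible, and whether fixed $k$ permits a $(1+\varepsilon)$-approximation.

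## 9 Conclusion

For a bounded number of product components, Hamming Wasserstein distance can be evaluated efficiently up to a constant factor in every dimension. Ordered removal of categories handles cancellation within a cluster, and at most $k-1$ merges handle cancellation between clusters.

## AI Use Statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked, and no experiments were run.

## REFERENCES

Anonymous. Structural Replacement Certification for High-Dimensional Discrete Posteriors: Finite-Sample Certificates via Local Compression and Unified TV Couplings. Submission to ICLR 2027.

Awerbuch B, Kleinberg R. Online Linear Optimization and Adaptive Routing. Journal of Computer and System Sciences, 74(1), 2008.

Beigi S, Etesami O, Mahmoody M, Najafi A. New Algorithmic Directions in Optimal Transport and Applications for Product Spaces. arXiv:2509.21502, 2025.

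Bhattacharyya A, Cormode G, Fu Y, Meel K S. Total Variation Distance Estimation through Domain Reduction. arXiv:2609.18707, 2026.

Bhattacharyya A, Gayen S, Meel K S, Myrisiotis D, Pavan A, Vinodchandran N V. On Approximating Total Variation Distance. IJCAI, 2023.

Canonne C L, Kamath G, McMillan A, Smith A, Ullman J. The Structure of Optimal Private Tests for Simple Hypotheses. STOC, 2019.

Chen S, Moitra A. Beyond the Low-Degree Algorithm: Mixtures of Subcubes and Their Applications. STOC, 2019.

de la Peña V H, Giné E. Decoupling: From Dependence to Independence. Springer, 1999.

De Palma G, Marvian M, Trevisan D, Lloyd S. The Quantum Wasserstein Distance of Order 1. IEEE Transactions on Information Theory, 67(10), 2021.

Doss N, Wu Y, Yang P, Zhou H H. Optimal Estimation of High-Dimensional Gaussian Location Mixtures. The Annals of Statistics, 51(1), 2023.

Feng W, Fu Y, Yang M, Zhang A. On Computing Total Variation Distance Between Mixtures of Product Distributions. arXiv:2605.03839, 2026.

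Fu Y. On Deterministically Computing Total Variation Distance via Zonotope Compression. arXiv:2609.24235, 2026.

Hafner D, Lillicrap T, Norouzi M, Ba J. Mastering Atari with Discrete World Models. ICLR, 2021.

Huber P J. A Robust Version of the Probability Ratio Test. The Annals of Mathematical Statistics, 36(6), 1965.

Kwon J, Efroni Y, Caramanis C, Mannor S. Reward-Mixing MDPs with Few Latent Contexts Are Learnable. ICML, 2023.

Marton K. A Simple Proof of the Blowing-Up Lemma. IEEE Transactions on Information Theory, 32(3), 1986.

Mastrolilli M, Queyranne M, Schulz A S, Svensson O, Uhan N A. Minimizing the Sum of Weighted Completion Times in a Concurrent Open Shop. Operations Research Letters, 38(5), 2010.

## A Convexity and Decoupling Tools

### A.1 Barycentric Bases

A compact symmetric convex set $Y\subset\mathbb R^k$ contains a basis $y^1,\dots,y^m$ of its span in which every point of $Y$ has coordinates in $[-1,1]$. To see this, choose a basis in $Y$ of maximal volume and apply Cramer's rule.

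Every seminorm $N$ on $\mathbb R^k$ is the support function of such a set. Hence $|\langle z,y^l\rangle|\le N(z)\le\sum_{l'}|\langle z,y^{l'}\rangle|$. Choosing signs separately for each basis vector gives

$$\sum_aN(z_a)\le k\max_{\pm}N\Big(\sum_a\pm z_a\Big). \tag{A1}$$

### A.2 Random Colorings

Color the blocks independently and uniformly with $r$ colors, obtaining classes $B_1,\dots,B_r$. A fixed set of $r$ blocks receives all colors with probability $r!/r^r\ge e^{-r}$. Thus, for vectors $T_S$ indexed by sets of blocks,

$$\sum_{|S|=r}T_S=\frac{r^r}{r!}\,\mathbb E\sum_{g_1\in B_1,\dots,g_r\in B_r}T_{\{g_1,\dots,g_r\}}. \tag{A2}$$

## B Proofs Within a Cluster

### B.1 Proof of Lemma 1

Fix an admissible tuple of length $r\ge k$. Put $y_j=y(\beta^j)$ and $s_j=\|y_j\|_\infty$. We may assume that every $s_j>0$.

The supports are disjoint, so $\sum_j\alpha_j\beta^j\in\mathcal D$ whenever $\sum_j\alpha_j^2\le1$. The cluster condition then gives $\sum_jy_j(i)^2\le\rho^2$ for each $i$. Hence $\sum_js_j^2\le k\rho^2$.

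Set $u_j=y_j/s_j$ and $\mu_m=\max_{|T|=m}|\langle c,\prod_{j\in T}u_j\rangle|$, where $T\subseteq[r]$. For any distinct indices $j_1,\dots,j_k$,

$$\prod_{i=1}^k\big(u_{j_i}-u_{j_i}(i)\mathbf 1\big)=0,$$

because factor $i$ vanishes in entry $i$. If $|T|=m\ge k$, choose these indices in $T$, multiply by the remaining $u_j$ with $j\in T$, and expand. This gives

$$\mu_m\le\sum_{l=1}^k\binom kl\mu_{m-l}.$$

Since $(1+\frac1{2k})^k-1<1$, induction yields $\mu_m\le(2k)^m\max_{l<k}\mu_l$. Consequently, for some $T$ with $|T|<k$, the value of the tuple is at most

$$(2k)^rM(A,c)\prod_{j\notin T}s_j .$$

Put $n=r-|T|$ and $D=(100k^2)^2k\rho^2$. The arithmetic–geometric mean inequality and $(D/n)^n\le e^D$ give

$$\prod_{j\notin T}s_j\le(k\rho^2/n)^{n/2}\le(100k^2)^{k-r}e^{D/2}.$$

Therefore

$$(25k)^rM_r(A,c)\le2^{-r}(100k^2)^ke^{D/2}M(A,c)\qquad(r\ge k).$$

Here $D$ is polynomial in $k$. Summing, and using $M_r\le M$ for $r<k$, proves the lemma. ∎

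### B.2 Proof of Lemma 2

**Step 1: degree one.** For a set $B$ of blocks, let $V^B$ and $\omega_B$ be the corresponding factors of $V$ and $\omega$. Define

$$Y_B=\{y(\beta):\beta\in\mathcal D\text{ is supported on the cells of $A$ in blocks of }B\},$$

$$\Gamma_B=\sum_{(g,x)\in A,\ g\in B}\theta_{(g,x)}\,(\mathbf e_x-v_g)\otimes V^{B\setminus\{g\}} .$$

Thus $\Gamma_B$ is a measure with values in the span of $Y_B$.

Let $f$ be a function of the blocks in $B$ with $|f|\le\omega_B$, and put

$$\gamma_{(g,x)}=\big((\mathbf e_x-v_g)\otimes V^{B\setminus\{g\}}\big)(f).$$

The envelope conditions give $|\gamma_{(g,x)}|\le2e+e<9$. The functions $\gamma_{(g,X_g)}$ are the projections of $f$ onto mutually orthogonal subspaces of $L^2(V^B)$, namely the centered functions of single blocks. Hence

$$\sum_av_a\gamma_a^2\le V^B(\omega_B^2)\le\prod_{g\in B}\big(1+3v_g(\eta_g)\big)\le e^3<81.$$

It follows that $\Gamma_B(f)\in9Y_B$. Expanding in a barycentric basis of $Y_B$ gives scalar measures $\nu_l$ with

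$$\Gamma_B=\sum_{l}y^l\nu_l,\qquad y^l\in Y_B,\qquad\sum_x\omega_B(x)|\nu_l(x)|\le9, \tag{B1}$$

where the first sum has at most $k$ terms.

**Step 2: higher degrees.** Expand (3) as $\sigma_c^A=\sum_r\sigma_r$, where

$$\sigma_r=\sum_{|S|=r}\sum_ic_i\bigotimes_{g\in S}(q^A_{ig}-v_g)\otimes V^{[G]\setminus S}.$$

For $r\ge1$, Equation (A2) gives

$$\sigma_r=\frac{r^r}{r!}\,\mathbb E\sum_ic_i\bigotimes_{j=1}^r(\Gamma_{B_j})_i .$$

For each coloring, substitution of (B1) produces at most $k^r$ tensor products of scalar measures. Each has $\omega$-weighted absolute mass at most $9^r$ and a coefficient of modulus at most $M_r(A,c)$. Therefore

$$\sum_x\omega(x)|\sigma_r(x)|\le(9ek)^rM_r(A,c).$$

For $r=0$, the bound is $eM_0(A,c)$. Since $9e<25$, Lemma 1 finishes the proof. ∎

### B.3 Proof of Lemma 3

Let $B$ contain each block independently with probability $1/2$, and let $A^{-B}$ consist of the cells of $A$ outside these blocks. Then $N_B(z)=M(A^{-B},cz)$ is a seminorm in $z$.

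Fix $a=(g,x)\in A$ and a tuple $\beta^1,\dots,\beta^r$ attaining $b_a(A)$, where $r<k$. Restrict every $\beta^j$ to $A^{-B}$. The images of the restrictions under $y$ are independent, have means $y(\beta^j)/2$, and are independent of the event $g\in B$. By multilinearity,

$$\mathbb E\big[\mathbf 1\{g\in B\}N_B(\theta_a)\big]\ge2^{-r-1}b_a(A)\ge2^{-k}b_a(A). \tag{B2}$$

Now fix $B$. Any signed restriction of $w$ to $A\setminus A^{-B}$ lies in $\mathcal D$. Appending it to a tuple admissible for $A^{-B}$ gives a tuple admissible for $A$. Equation (A1) therefore yields

$$\sum_{a\in A\setminus A^{-B}}w_aN_B(\theta_a)\le k\max_{r\le k}M_r(A,c)\lesssim M(A,c),$$

where the last step is Lemma 1. Take expectations and apply (B2). ∎

### B.4 Proof of Lemma 4

**Step 1: a bounded substitute for a linear statistic.** Fix $\beta\in\mathcal D$ and $0<\zeta\le1/16$, and write $\mathrm i=\sqrt{-1}$. Define

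$$\kappa_g=\sum_xv_g(x)e^{\mathrm i\zeta\beta_{(g,x)}},\qquad
\phi(x)=\prod_g\frac{e^{\mathrm i\zeta\beta_{(g,x_g)}}}{\kappa_g},\qquad
\psi=\frac{\phi-1}{\mathrm i\zeta}.$$

We have $|\kappa_g-1|\le\zeta$ and $|\kappa_g|\ge1-\frac{\zeta^2}2\sum_xv_g(x)\beta_{(g,x)}^2$. Hence $\prod_g|\kappa_g|\ge1/2$, which gives $|\phi|\le2$ and $|\psi|\le3/\zeta$. Changing one block from cell $a$ to cell $a'$ changes $\psi$ by at most $2(|\beta_a|+|\beta_{a'}|)$.

For $a=(g,x)$, put

$$\gamma_a=\frac{e^{\mathrm i\zeta\beta_a}-1}{\mathrm i\zeta\kappa_g}.$$

Then $|\gamma_a|\le\frac43|\beta_a|$ and $|\gamma_a-\beta_a|\le2\zeta|\beta_a|$. Extend $y$ complex-linearly. Since $\sum_x\theta_{(g,x)}=0$, the vector of expectations of $\phi$ under $Q_1,\dots,Q_k$ is

$$\prod_g\big(\mathbf 1+\mathrm i\zeta\,y(\gamma|_g)\big).$$

By (A2), the corresponding vector $\widehat\psi$ for $\psi$ satisfies

$$\widehat\psi-y(\beta)=y(\gamma-\beta)+\sum_{n=2}^G(\mathrm i\zeta)^{n-1}\frac{n^n}{n!}\,\mathbb E\prod_{l=1}^ny(\gamma|_{B_l}).$$

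Split every argument of $y$ into real and imaginary parts, and rescale them into $\mathcal D$. The right side becomes a complex combination of products of admissible tuples supported in $\operatorname{supp}\beta$. Since $8e/3<8$, the moduli of the coefficients sum to at most

$$4\zeta+\sum_{n\ge2}\zeta^{n-1}8^n\le132\zeta. \tag{B3}$$

**Step 2: the product test.** Apply Step 1 to each member of the good tuple, and let $\Psi=\prod_{j\le r}\psi_j$. The factors depend on disjoint sets of blocks, so $\sigma(\Psi)=\sum_ic_i\prod_j\widehat\psi_j(i)$. Admissible tuples arising from different factors concatenate to admissible tuples. Thus (B3) gives

$$\Big|\sigma(\Psi)-\Big\langle c,\prod_jy(\beta^j)\Big\rangle\Big|\le\big((1+132\zeta)^k-1\big)\max_nM_n(A,c).$$

By Lemma 1, a choice $\zeta=2^{-k^{O(1)}}$ makes this at most half the value of the good tuple. Then $|\sigma(\Psi)|\gtrsim M(A,c)$.

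Take the real or imaginary part of $\Psi$ with the appropriate sign, and multiply it by $(\zeta/3)^k/(2k)$. The bounds in Step 1 show that the resulting function has the required size and increments. For $r=0$, it is constant. ∎

### B.5 Proof of Theorem 1

**Step 1: every removal sequence gives an upper bound.** For $a=(g,x)\in A$, Equation (3) gives

$$\sigma_c^A-\sigma_c^{A\setminus\{a\}}=(\mathbf e_x-v_g)\otimes\nu,\qquad\text{where}\quad v_g\otimes\nu=\sigma_{c\theta_a}^{A^{-g}} .$$

A 1-Lipschitz function varies by at most 1 when only block $g$ varies. Its integral against this difference therefore has modulus at most $\|\nu\|_1$, and $\|\nu\|_1\lesssim b_a(A)$ by Lemma 2.

Telescope along any removal sequence and apply Lemma 2 to the remainder. For 1-Lipschitz $f$ with $|f|\le t\omega$, we obtain

$$|\sigma(f)|\lesssim\sum_{p<n}b_{a_p}(A_p)+tM(A_n,c). \tag{B4}$$

**Step 2: the chosen sequence has cost $\lesssim\Phi_t$.** Suppose the procedure stops at step $n$. Then $\sum_{l\le n}\lambda_l=t$, so monotonicity gives

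$$tM(A_n,c)\le\sum_l\lambda_lM(A_l,c)\lesssim\Phi_t(\sigma).$$

Each removed cell has a tight constraint in (4). Monotonicity of prices and Lemma 3 give

$$\begin{aligned}
\sum_{p<n}b_{a_p}(A_p)&=\sum_{p<n}\sum_{l\le p}\lambda_lw^l_{a_p}b_{a_p}(A_p)\\
&\le\sum_l\lambda_l\sum_{a\in A_l}w_a^lb_a(A_l)
\lesssim\sum_l\lambda_lM(A_l,c)\lesssim\Phi_t(\sigma).
\end{aligned}$$

Together with (B4), this proves (6).

**Step 3: a matching potential.** Let $f_p$ be the witness of Lemma 4 at step $p$. By (4), the function $f=\frac12\sum_p\lambda_pf_p$ is 1-Lipschitz and bounded by $t$. Hence

$$\Phi_t(\sigma)\le\sum_p\lambda_pM(A_p,c)\lesssim\sigma(f)\le\|\sigma\|_{(t)}.$$

Taking $\omega=1$ in (B4) closes the chain of inequalities and proves (5). ∎

## C Proofs Across Clusters

### C.1 Proof of Lemma 5

We may assume that $I$ and its complement are nonempty.

**Step 1: disjoint separating groups.** For a pair $i\in I$, $j\notin I$, let $\beta_a$ be $z_a$ clipped to $[-1/t,1/t]$. Give block $g$ the score

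$$h_g=\sum_x\big(q_{ig}(x)-q_{jg}(x)\big)\beta_{(g,x)}\in[0,2].$$

These scores sum to $H_t(Q_i,Q_j)$.

There are $n\le k^3$ triples $(i,j,l)$ with $i,l\in I$ and $j\notin I$. Let them choose blocks in rotation, each taking an available block of largest score for its own pair $(i,j)$. From the viewpoint of one triple, the blocks taken before its first turn have total score at most $2(n-1)$. Each of its choices scores at least as much as each of the next $n-1$ choices. It therefore receives a set $B$ with total score

$$h\ge H_t(Q_i,Q_j)/n-2\ge16.$$

Put $\ell(x)=\sum_{g\in B}\beta_{(g,x_g)}$. Then $Q_i(\ell)-Q_j(\ell)=h$. Under either product, the variance of $\ell$ is at most

$$\sum_{g\in B}\sum_x\big(q_{ig}(x)+q_{jg}(x)\big)\beta_{(g,x)}^2\le h.$$

Clip $(\ell-Q_j(\ell))/h$ to $[0,1]$. By Cauchy–Schwarz, the result has mean at most $1/4$ under $Q_j$ and at least $3/4$ under $Q_i$. An affine rescaling gives a $(1/t)$-Lipschitz function $\phi_{ijl}$ of the blocks in $B$, with

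$$|\phi_{ijl}|\le2,\qquad Q_i(\phi_{ijl})=1,\qquad Q_j(\phi_{ijl})=0.$$

**Step 2: exact selectors.** For $l\in I$, set

$$\chi_l=1-\prod_{i\in I}\Big(1-\prod_{j\notin I}\phi_{ijl}\Big).$$

The functions $\phi_{ijl}$ are independent under every component. Thus $Q_m(\chi_l)=\mathbf 1\{m\in I\}$ for all $m\in[k]$. For some $D=2^{O(k^2)}$, each $\chi_l$ is bounded by $D$ and is $(D/t)$-Lipschitz. It depends on a set $B_l$ of blocks, and these sets are disjoint.

Let $\mathsf E_l$ be the blockwise kernel that resamples the blocks in $B_l$ from $Q_l$. For $f$ as in (1), the function $\mathsf E_lf$ does not depend on $B_l$. Hence

$$\sigma_I(\mathsf E_lf)=\sigma(\chi_l\,\mathsf E_lf).$$

The function $\chi_l\,\mathsf E_lf$ is bounded by $Dt$ and is $2D$-Lipschitz. Therefore

$$\|\sigma_I\mathsf E_l\|_{(t)}\le2D\|\sigma\|_{(t)}. \tag{C1}$$

**Step 3: restoring the resampled blocks.** The kernels $\mathsf E_l$ commute, and $Q_l\mathsf E_l=Q_l$. Consequently,

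$$\sigma_I\prod_{l\in I}(\mathrm{Id}-\mathsf E_l)=0.$$

Expansion writes $\sigma_I$ as a signed sum of fewer than $2^k$ measures. Each is the image of some $\sigma_I\mathsf E_l$ under a blockwise kernel. Contraction and (C1) give $\|\sigma_I\|_{(t)}\le2^{k+1}D\|\sigma\|_{(t)}$. ∎

### C.2 Proof of Lemma 6

Let $T_g=\{x:|z_{(g,x)}|>1/t\}$. Define $r_g$ to equal $q'_g$ on $T_g$ and $q_g$ elsewhere. If $t=1$, then $r_g=q_g$. If $t>1$, then $r_g$ is positive wherever $q'_g$ is. In both cases, $\widetilde q_g=r_g/\|r_g\|_1$ is well defined.

Since $\|\widetilde q_g-r_g\|_1=|1-\|r_g\|_1|\le\|q_g-r_g\|_1$, we have

$$\sum_g\mathrm{TV}(q_g,\widetilde q_g)\le\sum_g\sum_{x\in T_g}|q_g(x)-q'_g(x)|\le tH_t(Q,Q').$$

Similarly,

$$\big\|\sqrt{\widetilde q_g}-\sqrt{r_g}\big\|_2=\big|1-\|\sqrt{r_g}\|_2\big|\le\big\|\sqrt{q'_g}-\sqrt{r_g}\big\|_2 .$$

Using the triangle inequality and $(\sqrt{q_a}-\sqrt{q'_a})^2\le|q_a-q'_a||z_a|$ outside the sets $T_g$, we obtain

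$$\sum_g\big\|\sqrt{\widetilde q_g}-\sqrt{q'_g}\big\|_2^2\le4H_t(Q,Q').$$

Let $\mathsf K_g$ be the transition kernel of the maximal coupling of $q_g$ and $\widetilde q_g$ with independent residuals, leaving points of zero $q_g$-mass fixed. It moves mass exactly $\mathrm{TV}(q_g,\widetilde q_g)$, and it is the identity when $t=1$. This proves (7). ∎

### C.3 Approximation Guarantee in Theorem 2

**Step 1: every class is a cluster.** We claim that each class $I$ has $\mathsf h$-diameter at most $2\sqrt\Lambda(|I|-1)$. This holds for singletons. It is preserved at a merge by contraction, (7), and the triangle inequality.

Let $Q,V$ belong to one class, and write $\mathsf h=\mathsf h(Q,V)$. For $\beta\in\mathcal D$, Cauchy–Schwarz gives

$$\begin{aligned}
\sum_a|\beta_a||q_a-v_a|&\le\sum_a|\beta_a|\Big((\sqrt{q_a}-\sqrt{v_a})^2+2\sqrt{v_a}\,|\sqrt{q_a}-\sqrt{v_a}|\Big)\\
&\le\mathsf h^2+2\mathsf h\le4\Lambda k^2=\rho .
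\end{aligned}$$

Thus Theorem 1 applies to each class, with any member as its base.

**Step 2: each charge bounds its move and is bounded by the current norm.** Suppose a round changes the current signed measure $\sigma$ to $\sigma'$ and adds $\varphi$ to $Z$. We show that

$$\|\sigma-\sigma'\|_{(\tau)}\lesssim\varphi\lesssim\|\sigma\|_{(\tau)}. \tag{C2}$$

If $t=1$, then $\sigma'=\sigma$ and $\varphi=0$. If $t\ge2$, minimality of $t$ allows Lemma 5 at scale $t-1$. Together with (5) and (2), it gives

$$\varphi\lesssim\|\sigma_I\|_{(\Lambda t)}\le2\Lambda\|\sigma_I\|_{(t-1)}\lesssim\|\sigma\|_{(t-1)}\le\|\sigma\|_{(\tau)}.$$

For the other inequality, put $\eta_g(x)=(1-\mathsf K_g(x,x))/(\Lambda t)$. By (7), these functions define an envelope $\omega$ for the base $Q_i$. If $f$ is 1-Lipschitz, so is $(f-\mathsf Kf)/2$, and

$$|f(x)-\mathsf Kf(x)|\le\Lambda t\sum_g\eta_g(x_g)\le\Lambda t\,\omega(x).$$

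Equation (6) now yields $|(\sigma-\sigma')(f)|=|\sigma_I(f-\mathsf Kf)|\lesssim\varphi$, proving (C2).

**Step 3: summing the rounds.** Let $\sigma^0,\dots,\sigma^n$ be the successive measures, where $n\le k-1$. Applying (C2) at most $k-1$ times gives

$$\|\sigma^p\|_{(\tau)}\lesssim\|\sigma^0\|_{(\tau)}\qquad(p\le n).$$

The accumulated factor is still $2^{k^{O(1)}}$.

At termination, Lemma 5 applies to every class at scale $\tau$. By (5) and the triangle inequality, the final charge satisfies

$$\sum_I\Phi_\tau(\sigma^n_I)\asymp\|\sigma^n\|_{(\tau)}.$$

Every charge is therefore $\lesssim\|\sigma^0\|_{(\tau)}$, so $Z\lesssim\|\sigma^0\|_{(\tau)}$. Conversely,

$$\|\sigma^0\|_{(\tau)}\le\sum_{p<n}\|\sigma^p-\sigma^{p+1}\|_{(\tau)}+\|\sigma^n\|_{(\tau)}\lesssim Z. \qquad∎$$

### C.4 Proof of Corollary 1

Let $\overline R$ be the product of the marginals of $R$. We recall the argument for Eq. (7) of Anonymous (2027). For every product $Q$,

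$$W(Q,\overline R)=G^{-1}\sum_g\mathrm{TV}(Q_g,R_g)\le W(Q,R).$$

The triangle inequality then gives $\frac12W(R,\overline R)\le\Delta(R)\le W(R,\overline R)$.

Apply Theorem 2 with $\tau=G$ to $R-\overline R$ and $R-P$, each of which has at most $k$ components. If the outputs are $Z_0,Z_1$, take $L=Z_0/(2C_kG)$ and $U=C_kZ_1/G$. ∎

## D Polynomial-Time Implementation

We first compute a good tuple for a given set $A$. The sets $Y_B$ are those of Appendix B.2.

**Linear optimization.** For rational coefficients $u_a$, the Lagrange conditions show that $\sum_au_a\beta_a$ is maximized over $\mathcal D$ by

$$\beta_a=\operatorname{sign}(u_a)\min\{1,\xi|u_a|/v_a\},$$

where $\xi\in(0,\infty]$ is the largest feasible value. We take $\beta_a=\operatorname{sign}(u_a)$ if $u_a=0$ or $v_a=0$.

When $\xi$ is finite, $\xi^2$ solves a piecewise linear rational equation and can be found by sorting. Rounding $\xi$ down to a power of two loses at most a factor 2. Setting $u_a=0$ outside the permitted cells, we can thus maximize a rational linear functional over $Y_B$ within a factor 2, and obtain the corresponding $\beta$.

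**Spanners.** Let $N$ be the support function of $Y_B$. For an $m$-dimensional rational subspace $E\subseteq\mathbb R^k$, we construct $y^1,\dots,y^m\in Y_B$ such that

$$N(z)\le(3^m-1)\max_l|\langle z,y^l\rangle|\qquad(z\in E).$$

The case $m=0$ is trivial. Otherwise, choose a nonzero $z_0\in E$. If $N(z_0)=0$, take $y^1=0$ and recurse on a complement of $z_0$ in $E$. If not, find $y^1$ with $\langle z_0,y^1\rangle\ge N(z_0)/2$, and recurse on $E\cap(y^1)^\perp$.

Write $z=\alpha z_0+z'$, with $z'$ in the smaller subspace, and let $\mu=\max_l|\langle z,y^l\rangle|$. In both cases $N(\alpha z_0)\le2\mu$, so $|\langle z',y^l\rangle|\le3\mu$ for all $l$. Induction gives

$$N(z)\le2\mu+3(3^{m-1}-1)\mu=(3^m-1)\mu .$$

Taking $E=\mathbb R^k$ and comparing support functions, we obtain $Y_B\subseteq3^k\operatorname{conv}\{\pm y^l\}$.

**Disjoint supports.** Let $k'\in[k,2k)$ be a power of two. Take a $k$-wise independent family of uniform colorings of the blocks with $k'$ colors. Evaluating all polynomials of degree below $k$ over a binary field with at least $\max\{G,k'\}$ elements, and keeping $\log_2k'$ bits, gives such a family of size $(G+k)^{O(k)}$.

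Consider a tuple of length $r<k$ attaining $M(A,c)$, and restrict its $j$th member to color $j$. Each term of its multilinear expansion involves $r$ distinct blocks. Averaging therefore shows that some coloring retains at least $(k')^{-r}$ of its value. By multilinearity, some choice of one spanner vector from each of the first $r$ color classes loses at most a further factor $3^{kr}$. Enumerating all lengths, colorings, and choices finds a good tuple.

**Bit lengths.** For fixed $k$, the spanner recursion has bounded depth, so its numbers have polynomial bit length. Each tuple is computed directly from $A_p$ and the cluster data. The numbers $\lambda_p$ solve the nonsingular triangular system formed by the tight constraints in (4), so Cramer's rule bounds their bit lengths polynomially.

The statistics $H_t$ and the kernels in Appendix C.2 are rational and computable in polynomial time. There are fewer than $k$ merges. This proves the running-time claim in Theorem 2. ∎

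## E Proofs of the Analytical Comparisons

### E.1 Proof of Proposition 1(a)

The measure $F-P$ is an odd polynomial in $\varepsilon$. Its linear term vanishes because $\frac13\cdot2-\frac23=0$. Hence $W(F,P)=O_G(\varepsilon^3)$.

We use the following consequence of Eqs. (29)–(31), (34)–(35), and (40) of Anonymous (2027). A stopping tree writes each weighted candidate component as a nonnegative combination $\sum_um_uT_u$ of products. For $s<G$, the quantity $G\mathcal H_s^{\mathscr T}$ is at least its last tail term,

$$\sum_um_u\,\mathbb E\,\mathrm{TV}(\mu_u,T_{u,G}).$$

Here $u$ ranges over all stopping nodes, $T_{u,G}$ is the last-block law of $T_u$, and $\mu_u$ is a random convex combination of the last-block laws of the source components.

Every such $\mu_u$ has Bernoulli parameter at least $\frac12-\varepsilon$. The nodes belonging to the candidate component $\mathrm{Bern}(\frac12-2\varepsilon)^{\otimes G}$ have total mass $1/3$ and mean parameter $\frac12-2\varepsilon$. They therefore contribute at least $\varepsilon/3$. Exchangeability covers every block order, and flipping all bits exchanges $F$ and $P$. ∎

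### E.2 Proof of Proposition 1(b)

Fix $G$, put $p=\varepsilon G^{-1/4}$, and let $\varepsilon\downarrow0$. Let $u,u'$ be uniform on $\{1,2\}$ and $\{3,4\}$, respectively. Define

$$v=(1-p)u+pu',\qquad\alpha=\tfrac\varepsilon2(\mathbf e_1-\mathbf e_2),\qquad\pi=\tfrac p2(\mathbf e_3-\mathbf e_4).$$

Take $Q_\pm=(v\pm(\alpha+\pi))^{\otimes G}$, $F=(Q_++Q_-)/2$, and $V=v^{\otimes G}$. All block orders have the same prefix cost. Category 3 has probability $p$ per block under $Q_+$ and zero under $Q_-$. Hence

$$\begin{aligned}
G\,\mathsf{Pref}(F,V)&=\frac{\varepsilon+p}2\sum_g\mathrm{TV}\big((Q_+)_{<g},(Q_-)_{<g}\big)\\
&\ge\frac\varepsilon2\sum_g\big(1-(1-p)^{g-1}\big)\ge(1-o(1))\frac{\varepsilon^2G^{7/4}}8 .
\end{aligned}$$

On the other hand,

$$F-V=\sum_{g<h}(\alpha+\pi)_g\otimes(\alpha+\pi)_h\otimes u^{\otimes(G-2)}+O_G(\varepsilon^3).$$

If $\delta$ is a zero-mass measure on one block and $f$ is 1-Lipschitz, then $|(\delta\otimes\nu)(f)|\le\frac12\|\delta\|_1\|\nu\|_1$. The density of $\alpha$ with respect to $u$ is $\varepsilon$ times a fair sign. Thus a sum of at most $G$ terms, each carrying $\alpha$ in a different block and $u$ elsewhere, has $\ell_1$ norm at most $\varepsilon\sqrt G$.

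Group the $\alpha\alpha$ terms by their later block and the mixed terms by the block carrying $\pi$. Bounding the $\pi\pi$ terms individually gives

$$\begin{aligned}
G\,W(F,V)&\le\tfrac12G^{3/2}\varepsilon^2+\tfrac12G^{3/2}\varepsilon p+\tfrac14G^2p^2+O_G(\varepsilon^3)\\
&\le\big(\tfrac54+o(1)\big)G^{3/2}\varepsilon^2 .
\end{aligned}$$

The ratio is at least $(1-o(1))G^{1/4}/10$, which proves the claim for small $\varepsilon$. ∎

### E.3 Proof of Proposition 2

Given products $Q,Q'$, append one binary block, so that there are $G$ blocks in total. Set

$$F=\tfrac12Q\otimes\mathbf e_0+\tfrac12Q'\otimes\mathbf e_1,\qquad
P=\tfrac12Q'\otimes\mathbf e_0+\tfrac12Q\otimes\mathbf e_1 .$$

Then $F-P=\frac12(Q-Q')\otimes(\mathbf e_0-\mathbf e_1)$. Moving only the last block gives $G\,W(F,P)\le\mathrm{TV}(Q,Q')$. Conversely,

$$G\,W(F,P)\ge\mathrm{TV}(F,P)=\mathrm{TV}(Q,Q').$$

Exact computation of $\mathrm{TV}(Q,Q')$ for products is #P-hard (Bhattacharyya et al., 2023), so the same holds for $W(F,P)$. ∎
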